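# OPTIMAL EVALUATION COUNTS FOR HÖLDER PSEUDOCONTRACTIVE MAPPINGS IN $L^p$, $1<p<\infty$, WITH BOUNDS IN GENERAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a uniformly continuous pseudocontractive self-mapping $T$ of a closed convex set are needed to reach $\|x-Tx\|\le\varepsilon$, given a bound on the distance to a fixed point. We construct a method that uses only convex combinations, needs no modulus of continuity, and terminates in every real Banach space. For $\nu$-Hölder mappings in a $q$-uniformly smooth space, $1<q\le2$, it makes $O(\varepsilon^{-q/(q-1+\nu)})$ evaluations. If $\ell_q$ is finitely representable in the space, no deterministic or randomized method has a better worst-case order. This settles the problem in infinite-dimensional $L^p$, $1<p<\infty$, with $q=\min\{p,2\}$. In an arbitrary Banach space the method makes $O(\varepsilon^{-1/\nu}\log\log(1/\varepsilon))$ evaluations, which is optimal in $L^1$, $L^\infty$, $c_0$ and $C[0,1]$ up to the double logarithm. We also obtain strong convergence in $q$-uniformly smooth spaces, and apply it to split equality problems whose coupling is described by a nonexpansive mapping.

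**Key Words and Phrases:** Accretive operator, Banach space, Halpern iteration, Ishikawa iteration, oracle complexity, pseudocontractive mapping, split equality, uniform continuity.

**2020 Mathematics Subject Classification:** 46B20, 47H06, 47H09, 47H10, 47J25, 65Y20.

## 1. Introduction

Let $E$ be a real Banach space. For $q\in[1,2]$, let $J_q(x)$ be the subdifferential of $\frac1q\|\cdot\|^q$ at $x$. Consider a self-mapping $T$ of a nonempty closed convex set $C\subset E$, and write $A=I-T$. We call $T$

i. *pseudocontractive* if for all $x,y\in C$ there is $f\in J_q(x-y)$ with
$$\langle Ax-Ay,f\rangle\ge0;\tag{1.1}$$

ii. *$\mu$-strongly pseudocontractive*, where $\mu>0$, if the right side of (1.1) can be replaced by $\mu\|x-y\|^q$;

iii. *$\nu$-Hölder*, where $0<\nu\le1$, if for some $L>0$
$$\|Tx-Ty\|\le\max\{L\|x-y\|^\nu,\,2\|x-y\|\}\quad\text{for all }x,y\in C.$$

**Remark 1.1.** The first two notions do not depend on $q$. The linear term in the third admits nonexpansive mappings on unbounded sets. Inequality (1.1) says that $A$ is accretive. In Hilbert spaces this is monotonicity. Elsewhere $J_q$ is nonlinear, and results on monotone operators from $E$ to $E^*$ do not apply.

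In 1974, Ishikawa [10] introduced a two-step iteration for Lipschitz pseudocontractions of compact convex subsets of Hilbert spaces. Much of the later work has tried to remove the Lipschitz condition and the inner product.

In 2004, Chidume and Zegeye [4] obtained $\|x_n-Tx_n\|\to0$ for an explicit iteration with a Lipschitz pseudocontraction in a general Banach space. Körnlein and Kohlenbach [11] gave effective rates for it. In uniformly smooth spaces, explicit iterations are known to converge for demicontinuous pseudocontractions under suitable conditions [5].

Optimal rates are known for narrower classes. For nonexpansive mappings, Halpern's iteration [9] has residual $O(1/n)$ in every normed space, and this order is sharp [6, 18]. Lower bounds for contractive mappings in $\ell_p$ are studied in [24]. In Hilbert spaces the order $1/n$ extends to Lipschitz monotone operators [8, 22]. For Hölder monotone operators, Nemirovski [14] obtained the rate $n^{-(1+\nu)/2}$ for the gap function, and Zhang [23] studied rates for Tseng's method and its accelerations.

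In 2025, Belay, Zegeye and Boikanyo [2] considered the *split equality fixed point problem* (SEFPP)
$$\text{find }(x,y)\in F(T_1)\times F(T_2)\text{ with }B_1x=B_2y,\tag{1.2}$$
where $B_1,B_2$ are bounded linear operators and $F(T_i)$ is the fixed point set of $T_i$. They proved strong convergence of an inertial algorithm for uniformly continuous pseudocontractive self-mappings in Hilbert spaces. Its core is the Tseng step [20]
$$e=c-\lambda Ac,\qquad p=c-\lambda Ae,\tag{1.3}$$
with $\lambda$ chosen by a line search. Their theorem shows that the Lipschitz condition can be dropped, but it gives no rate.

**Question 1.1.** *How many evaluations are needed to find an approximate fixed point of a uniformly continuous pseudocontractive self-mapping? How does this number depend on the space, and can one method attain it without knowing the modulus of continuity?*

Let $\omega$ be a modulus of continuity of $T$, and let $D$ bound the distance from the starting point to a fixed point. Our answer is expressed through
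$$\Phi_q(n)=n^{\frac1q-1}\,\omega\big(Dn^{-\frac1q}\big).\tag{1.4}$$
Suppose that $E$ is $q$-uniformly smooth with $q>1$, and that $\omega$ satisfies the power-type condition (C4) below. We show that $O(n)$ evaluations give a residual at most $\Phi_q(n)$. With $q=1$ this holds in every Banach space, at the price of a factor $\log\log n$. Conversely, if $\ell_q$ is finitely representable in $E$, every method with $n$ evaluations has worst-case residual at least a constant times $\min\{D,\Phi_q(n)\}$. The lower bound covers all inertial, projection and line search schemes. To our knowledge, matching bounds for non-Lipschitz pseudocontractions outside Hilbert spaces have not appeared before.

Several earlier ideas are used. Our basic step is a multistep Ishikawa iteration, analysed in the spirit of the hybrid proximal extragradient method [19] and the inner iteration of [14]. Repeated regularization about moving centres comes from Allen-Zhu [1] and Chen and Luo [3]. Adapting to an unknown Hölder exponent by backtracking follows Nesterov [16]. Hiding coordinates behind small offsets is a device of Nemirovsky and Yudin [15].

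The proofs add three things. The basic step stays in $C$ and follows the exact resolvent with an error that accumulates only in the $q$-th power. Nested Halpern blocks keep the average cost of this step bounded when $q>1$. Finally, the lower bound is built from one pass of bubble sort, which is nonexpansive in every $\ell_p$ and moves points very little.

## 2. Preliminaries

We say that $E$ is *$(q,\kappa)$-smooth*, where $q\in[1,2]$ and $\kappa\ge1$, if
$$\|x+y\|^q\le\|x\|^q+q\langle y,f\rangle+\kappa^q\|y\|^q\quad\text{for all }x,y\in E,\ f\in J_q(x).\tag{2.1}$$
Every Banach space is $(1,2)$-smooth, by the triangle inequality. For $q>1$, inequality (2.1) holds for some $\kappa$ exactly when $E$ is $q$-uniformly smooth [21]. In particular, it holds in $L^p$, $1<p<\infty$, with $q=\min\{p,2\}$.

The space $\ell_p$ is *finitely representable* in $E$ if, for all $d\in\mathbb N$ and $\gamma>1$, some subspace of $E$ can be identified with $\mathbb R^d$ so that
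$$\|x\|_p\le\|x\|\le\gamma\|x\|_p.\tag{2.2}$$
By Dvoretzky's theorem, this holds with $p=2$ in every infinite-dimensional Banach space (see [12]).

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0+)=0$, $\omega(t)/t$ is nonincreasing, and $\omega(t)\ge2t$. We say that $T$ *has modulus* $\omega$ if $\|Tx-Ty\|\le\omega(\|x-y\|)$. Every uniformly continuous mapping on a convex set has one: take a concave modulus of continuity and add $2t$.

**Lemma 2.1.** [7] *A continuous strongly pseudocontractive self-mapping of a nonempty closed convex subset of a Banach space has a unique fixed point.*

Let $T:C\to C$ be continuous and pseudocontractive. For $x\in C$ and $\Lambda>0$, let $R_\Lambda x\in C$ be the fixed point of $y\mapsto(x+\Lambda Ty)/(1+\Lambda)$. Thus $R_\Lambda x+\Lambda AR_\Lambda x=x$, and $R_\Lambda$ is the *resolvent*. Inequality (1.1) gives $\|x-y\|\le\|x-y+\Lambda(Ax-Ay)\|$. Hence $R_\Lambda$ is nonexpansive and $\|y-R_\Lambda y\|\le\Lambda\|Ay\|$. It follows that
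$$\|AR_\Lambda x\|=\frac{\|x-R_\Lambda x\|}{\Lambda}\le\|Ay\|+\frac{2\|x-y\|}{\Lambda}\quad\text{for all }x,y\in C.\tag{2.3}$$
If $T$ is $\mu$-strongly pseudocontractive, then $R_\Lambda$ has Lipschitz constant $(1+\Lambda\mu)^{-1}$.

**Lemma 2.2.** [13, 17] *Let $E$ be uniformly smooth and let $T:C\to C$ be a continuous pseudocontraction with $F(T)\ne\emptyset$. For each $u\in C$, the points $R_\Lambda u$ converge strongly to a point $Qu\in F(T)$ as $\Lambda\to\infty$. In a Hilbert space, $Qu$ is the metric projection of $u$ onto $F(T)$.*

The next lemma is the estimate of Sabach and Shtern [18], with an arbitrary point $y$ in place of a fixed point. We shall need the coefficient of $\Delta(y)$ to be exactly one.

**Lemma 2.3.** *Let $S:C\to C$ be nonexpansive and put $\Delta(x)=\|x-Sx\|$. Let $z_0\in C$ and $z_k=(2z_0+kSz_{k-1})/(k+2)$. Then*
$$\Delta(z_k)\le\Delta(y)+\frac{8\|z_0-y\|}{k+2}\quad\text{for all }y\in C,\ k\ge1.$$
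*In particular, $\Delta(z_k)\le\Delta(z_0)$.*

*Proof.* Put $d=\|z_0-y\|$ and $r=\Delta(y)$. Induction gives $\|z_k-y\|\le d+kr/3$, and so
$$\|Sz_{k-1}-z_0\|\le2d+(k+2)r/3.$$
We also have
$$z_k-z_{k-1}=\frac{2(Sz_{k-1}-z_0)}{(k+1)(k+2)}+\frac{k-1}{k+1}(Sz_{k-1}-Sz_{k-2}),$$
where the last term is absent for $k=1$. A second induction yields $\|z_k-z_{k-1}\|\le r/3+4d/(k+2)$. Therefore
$$\Delta(z_k)\le\frac2{k+2}\|z_0-Sz_{k-1}\|+\|z_k-z_{k-1}\|\le r+\frac{8d}{k+2}.\qquad\square$$

## 3. Main results

We first give the method and bound its cost, and then prove the lower bound.

**Conditions**

(C1) $E$ is $(q,\kappa)$-smooth, $C\subset E$ is closed and convex, and $u\in C$.

(C2) $T:C\to C$ is pseudocontractive and has modulus $\omega$.

(C3) $D>0$ and $\inf\{\|Ax\|:x\in C,\ \|x-u\|\le D\}=0$.

(C4) There are $M\ge1$ and $\nu\in(0,1]$ such that $\omega(st)\le Ms^\nu\omega(t)$ for $0<s\le1$ and $0<t\le D$.

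Condition (C3) holds if $T$ has a fixed point within distance $D$ of $u$. By (2.3), it also holds if $\operatorname{diam}C\le D$. Condition (C4) is needed only to count evaluations. It holds with $M=1$ for $\nu$-Hölder mappings.

The method is assembled from three procedures. They depend on a mapping $U:C\to C$, a step size $\lambda\in(0,1]$ and a tolerance $w>0$. Put $\beta=\lambda/(1+\lambda)$.

*Basic step $\mathcal B(x)$.* Set $y_0=x$ and $\sigma_0=0$. Compute successively
$$y_1=(1-\lambda)x+\lambda Ux,\qquad y_{i+1}=(1-\beta)x+\beta Uy_i\quad(i\ge1),\tag{3.1}$$
$$s_i=\|y_{i+1}-y_i\|,\qquad\sigma_{i+1}=\beta\sigma_i+s_i^q\quad(i\ge0).$$
After computing $y_{i+1}$, *interrupt* if $i\ge1$ and $s_i>\max\{s_{i-1}/2,w\}$. Otherwise return $y_{i+1}$ if $\sigma_{i+1}\le3w^q$, and continue if not.

*Halpern block $\mathcal H_m(x)$.* Set $z_0=x$ and $z_k=(2x+k\mathcal B(z_{k-1}))/(k+2)$ for $1\le k\le m$. Return $z_m$.

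*Nested block $\mathcal P_j(x)$.* Set $\mathcal P_0=\mathcal B$ and
$$\mathcal P_j=\mathcal P_{j-1}\circ\mathcal P_{j-1}\circ\mathcal H_{m_j},\qquad m_j=\lceil2^j/j^3\rceil\quad(j\ge1).\tag{3.2}$$

An interruption of a basic step also interrupts every block containing it.

---

**Algorithm 3.1**

**Initialization:** Choose $\varepsilon>0$ and $\eta\in(0,1]$. Set $x_0=u$, $d_0=D$, $c_1=2\kappa\,12^{1/q}$ and $k=1$.

**Step 1:** Set
$$d_k=\frac{\eta D}{2^k},\qquad\Lambda_k=\frac{8k^2d_{k-1}}{\varepsilon},\qquad\tau_k=\log_2\frac{16k^2}{\eta},\qquad Ux=\frac{x_{k-1}+\Lambda_kTx}{1+\Lambda_k}.$$

**Step 2:** For $l=0,1,2,\dots$, set
$$\lambda=\tau_k(1+\Lambda_k)2^{-l},\qquad w=d_k2^{-l/q}/c_1,\tag{3.3}$$
and run $\mathcal P_l(x_{k-1})$ if $\lambda\le1$. Let $x_k$ be the output of the first run that is not interrupted.

**Step 3:** If $\|x_k-Tx_k\|\le\varepsilon$, return $x_k$. Otherwise increase $k$ by one and return to Step 1.

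---

Every point computed lies in $C$, and the algorithm does not use $\omega$, $M$ or $\nu$. The parameter $\eta$ matters only for strong convergence. If only a small residual is wanted, take $\eta=1$.

In the next two lemmas, $U$ is a continuous pseudocontraction satisfying
$$\|x-y\|+\|Ux-Uy\|\le\varphi(\|x-y\|),$$
where $\varphi$ is nondecreasing and $\varphi(t)/t$ is nonincreasing. We write
$$G=I-U,\qquad S=(I+\lambda G)^{-1},\qquad\Delta(x)=\|x-Sx\|,\qquad\theta=\lambda\varphi(w)/w.$$
The function $\Delta$ is $2$-Lipschitz, and $\lambda\varphi(t)\le\theta\max\{t,w\}$ for all $t$. The letter $c$ denotes positive constants that depend only on $q$ and $\kappa$, and also on $M$ and $\nu$ when (C4) is assumed.

**Lemma 3.1.** *Assume* (C1) *and let $x\in C$.*

(i) *If $\mathcal B(x)$ is returned, then $\|\mathcal B(x)-Sv\|^q\le\|x-v\|^q+3\kappa^qw^q$ for every $v\in C$.*

(ii) *The step returns or is interrupted after at most $c\log\big[(2+\theta)(2+\Delta(x)/w)\big]$ evaluations of $U$.*

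(iii) *If $\theta\le1/2$, the step is not interrupted.*

*Proof.* (i) Put $z=Sv$, so that $v=z+\lambda Gz$, and let $b_i=\|y_i-z\|^q-\|x-v\|^q$. Choose $f_i\in J_q(y_i-z)$ with $\langle Gy_i-Gz,f_i\rangle\ge0$. By the subgradient inequality,
$$q\langle x-y_i-\lambda Gy_i,f_i\rangle\le q\langle(x-v)-(y_i-z),f_i\rangle\le-b_i.\tag{3.4}$$
From (3.1),
$$y_1-y_0=x-y_0-\lambda Gy_0,\qquad y_{i+1}-y_i=(1-\beta)(x-y_i-\lambda Gy_i)\quad(i\ge1).$$
Now (2.1) and (3.4) give $b_1\le\kappa^qs_0^q$, and $b_{i+1}\le\beta b_i+\kappa^qs_i^q$ for $i\ge1$. Hence $b_i\le\kappa^q\sigma_i$ for all $i\ge1$, which proves (i).

(ii) As long as there is no interruption, $s_i\le\max\{2^{-i}s_0,w\}$. Since $\beta\le1/2$, we get
$$\sigma_{i+1}\le(i+1)2^{-i}s_0^q+2w^q.$$
So the step ends within $c\log(2+s_0/w)$ evaluations. Moreover, $\lambda\|GSx\|=\Delta(x)$, and therefore
$$s_0=\lambda\|Gx\|\le\Delta(x)+\lambda\varphi(\Delta(x))\le(1+\theta)\max\{\Delta(x),w\}.$$

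(iii) We have $y_2-y_1=-\beta(Gy_1-Gy_0)$, and $y_{i+1}-y_i=\beta(Uy_i-Uy_{i-1})$ for $i\ge2$. Thus $s_i\le\lambda\varphi(s_{i-1})\le\theta\max\{s_{i-1},w\}$ for all $i\ge1$. $\square$

A basic step is cheap when $\Delta(x)$ is comparable to $w$. The Halpern blocks in (3.2) restore this property at every dyadic scale.

Let $\overline{\mathcal H}_m$ and $\overline{\mathcal P}_j$ be the *exact* blocks, obtained by replacing $\mathcal B$ with $S$. Put
$$\rho_j=\kappa w(12\cdot2^j)^{1/q},\qquad\Gamma_l=\begin{cases}1,&q>1,\\(l+1)^4,&q=1.\end{cases}$$

**Lemma 3.2.** *Assume* (C1) *and let $x\in C$.*

(i) *Every input or output of a basic step or block during a run of $\mathcal P_j(x)$ is within distance $\rho_j$ of the corresponding point in the run of $\overline{\mathcal P}_j(x)$.*

(ii) *Suppose that $\Delta(v)\le bw$ and $\|x-v\|\le b\rho_l$ for some $v\in C$ and $b\ge1$. Then a run of $\mathcal P_l(x)$, interrupted or not, makes at most $c\,2^l\log[(2+\theta)b\Gamma_l]$ evaluations of $U$.*

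*Proof.* (i) The number of basic steps in $\mathcal P_j$ is
$$2^j\Big(1+\sum_{i=1}^jm_i2^{-i}\Big)\le4\cdot2^j.$$
By Lemma 3.1(i), each step adds at most $3\kappa^qw^q$ to the $q$-th power of the distance between the two runs. By convexity, averaging with an earlier point preserves the accumulated bound. This proves (i).

(ii) Define $r_l=bw$ and $r_{j-1}=r_j+8b\rho_{j+1}/m_j$ for $1\le j\le l$. We claim:

$(*)$ *The input of every call of $\mathcal P_j$ in the run is within distance $b\rho_{j+1}$ of a point at which $\Delta\le r_j$.*

For $j=l$ this follows from the hypothesis. Suppose that it holds for a call $\mathcal P_j(y)$ with $j\ge1$. Lemma 2.3 gives $\Delta(\overline{\mathcal H}_{m_j}y)\le r_{j-1}$. Neither $S$ nor an exact Halpern block increases $\Delta$, so also $\Delta(\overline{\mathcal P}_{j-1}\overline{\mathcal H}_{m_j}y)\le r_{j-1}$. By (i), applied to $\mathcal P_j(y)$, the inputs of its two calls of $\mathcal P_{j-1}$ are within $\rho_j$ of these two points. This proves $(*)$. Note that
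$$r_0\le bw+c\,bw\sum_{j=1}^lj^3\,2^{-j(1-1/q)}\le c\,bw\,\Gamma_l.\tag{3.5}$$

Give level $0$ to the basic steps that occur as calls of $\mathcal P_0$. Give level $j\ge1$ to those in the block $\mathcal H_{m_j}$ that opens a call $\mathcal P_j(y)$. For such a call, $(*)$ gives $\Delta(y)\le r_0+2b\rho_{j+1}$. The exact Halpern iterates from $y$ obey the same bound, and the actual ones are within $\rho_j$ of them. Hence the input $z$ of a step of level $j$ satisfies
$$\Delta(z)\le r_0+4b\rho_{j+1}\le c\,bw\,2^j\Gamma_l.$$
For $j=0$ this is immediate from $(*)$.

There are at most $2^{l-j}m_j$ steps of level $j$, where $m_0=1$. By Lemma 3.1(ii), the total number of evaluations is at most
$$c\,2^l\sum_{j=0}^l\frac{m_j}{2^j}\Big(j+\log[(2+\theta)b\Gamma_l]\Big).$$
Since $\sum_j(j+1)m_j2^{-j}<\infty$, assertion (ii) follows. $\square$

**Theorem 3.1.** *Assume* (C1)–(C3). *Then Algorithm 3.1 stops after finitely many evaluations, and its output $\hat x$ satisfies*
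$$\|\hat x-T\hat x\|\le\varepsilon,\qquad\|\hat x-R_{8D/\varepsilon}u\|\le56\,\eta D.$$

*Proof.* By (C3), choose $v_0\in C$ with $\|u-v_0\|\le D$ and $\|Av_0\|\le\varepsilon/12$. Put $v_k=R_{\Lambda_k}x_{k-1}$. We show by induction that $x_k$ is defined and
$$\|x_k-v_k\|\le d_k.\tag{3.6}$$
Assume this for all indices below $k$. By (2.3), $\|Av_i\|\le\|Av_{i-1}\|+\varepsilon/(4i^2)$ for $1\le i\le k$. Since $1/12+\pi^2/24<1/2$, we obtain
$$\|Av_k\|\le\varepsilon/2,\qquad\|x_{k-1}-v_k\|=\Lambda_k\|Av_k\|\le4k^2d_{k-1}.\tag{3.7}$$

The mapping $U$ of Step 1 is $(1+\Lambda_k)^{-1}$-strongly pseudocontractive and has fixed point $v_k$. We may take $\varphi(t)=t+\frac{\Lambda_k}{1+\Lambda_k}\omega(t)$. Let $\theta_l$ be the value of $\theta$ for the parameters (3.3), and write $n=2^l$. Using $\omega(w)\ge w$ and $d_{k-1}/d_k\le2/\eta$, we find
$$\theta_l=\frac{\tau_k}{n}\Big(1+\Lambda_k+\Lambda_k\frac{\omega(w)}w\Big)\le\frac{\tau_k}n+\frac{32c_1\tau_kk^2}{\eta\varepsilon}\,n^{\frac1q-1}\omega\big(2^{-k}Dn^{-\frac1q}\big).\tag{3.8}$$
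The right side tends to zero as $l\to\infty$. Let $l_k$ be the least $l$ with $\theta_l\le1/2$. Since $\lambda\le\theta_l$, Lemma 3.1(iii) shows that Step 2 ends at some $l\le l_k$.

Consider the successful run. There $\tau_k2^{-l}\le\lambda\le1$. The mapping $S$ fixes $v_k$ and has Lipschitz constant
$$(1+\tau_k2^{-l})^{-1}\le2^{-\tau_k2^{-l}}.$$
The block $\overline{\mathcal P}_l$ is composed of $2^l$ applications of $S$ and of exact Halpern blocks, which do not increase the distance to $v_k$. By (3.7),
$$\|\overline{\mathcal P}_l(x_{k-1})-v_k\|\le2^{-\tau_k}\cdot4k^2d_{k-1}\le d_k/2.$$
Also $\rho_l=d_k/2$ by (3.3). Lemma 3.2(i) now gives (3.6).

From (3.6) and (3.7), $\|Ax_k\|\le\varepsilon/2+2\omega(d_k)$. So the algorithm stops no later than the first $k\ge1$ with
$$\omega(d_k)\le\varepsilon/4.\tag{3.9}$$
Finally, $\|x_k-x_{k-1}\|\le5k^2d_{k-1}$ and $v_1=R_{8D/\varepsilon}u$. Hence
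$$\|\hat x-v_1\|\le d_1+\sum_{k\ge2}5k^2d_{k-1}\le56\,\eta D.\qquad\square$$

With $\Phi_q$ as in (1.4), define
$$N_q(\varepsilon)=\min\{n\ge1:\ n\text{ an integer},\ \Phi_q(n)\le\varepsilon\},\qquad\mathcal L_q(N)=\begin{cases}1,&q>1,\\\log\log(16N),&q=1.\end{cases}$$

**Theorem 3.2.** *Assume* (C1)–(C4) *and put $N=N_q(\varepsilon)$. Then Algorithm 3.1 makes at most*
$$c\,\eta^{-2/\nu}\,N\,\mathcal L_q(N)$$
*evaluations of $T$, where $c$ depends only on $q,\kappa,M$ and $\nu$.*

*Proof.* We keep the notation of the preceding proof. For a run at stage $k$, apply Lemma 3.2(ii) with $x=x_{k-1}$ and $v=v_{k-1}$. We have $\|x-v\|\le d_{k-1}\le4\rho_l/\eta$ and
$$\Delta(v)\le\lambda\|Gv\|\le\tau_k2^{-l}\big(d_{k-1}+\Lambda_k\varepsilon/2\big)\le\frac{10c_1\tau_kk^2}{\eta}\,w.$$
So we may take $b=10c_1\tau_kk^2/\eta$, for which $\log b\le c\tau_k$.

When $l$ decreases by one, $\lambda$ doubles and $\varphi(w)/w$ does not increase. Hence $\theta_l\le2^{l_k-l}$ for $l\le l_k$. Including Step 3, stage $k$ therefore costs at most
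$$1+c\sum_{l=0}^{l_k}2^l\big(l_k-l+\tau_k+\log\Gamma_{l_k}\big)\le c\,2^{l_k}\big(\tau_k+\log\Gamma_{l_k}\big).\tag{3.10}$$

Next we bound $l_k$. Put $a=1-(1-\nu)/q$, so that $\nu\le a\le1$. If $n=tN$ with $t\ge2^{-k}$, then (C4) gives
$$n^{\frac1q-1}\omega\big(2^{-k}Dn^{-\frac1q}\big)\le M2^{-k\nu}t^{-a}\Phi_q(N)\le M2^{-k\nu}t^{-a}\varepsilon.$$
Let
$$t_k=\big(128c_1M\tau_kk^2/\eta\big)^{1/\nu}\,2^{-k\nu}\ge2^{-k}.$$
For $n\ge\max\{4\tau_k,t_kN\}$, both terms on the right of (3.8) are at most $1/4$. Thus
$$2^{l_k}\le8\tau_k+2t_kN.\tag{3.11}$$

It remains to count the stages. Since $\omega(t)/t$ is nonincreasing, $\omega(D)\le N\Phi_q(N)\le N\varepsilon$. Hence $\omega(d_k)\le M2^{-k\nu}N\varepsilon$, and by (3.9) there are at most $c\log(2N)$ stages.

Write $\chi=\log(2/\eta)$. At each of these stages,
$$\tau_k\le ck\chi,\qquad t_k\le c\,k^{3/\nu}2^{-k\nu}(\chi/\eta)^{1/\nu},\qquad l_k\le c\log(2N/\eta).$$
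In particular $\log\Gamma_{l_k}\le c\chi\mathcal L_q(N)$. Summing (3.10) with the help of (3.11), we obtain a total of at most
$$c\,\chi\,\mathcal L_q(N)\Big[\chi\log^3(2N)+N(\chi/\eta)^{1/\nu}\Big]\le c\,\eta^{-2/\nu}N\mathcal L_q(N).\qquad\square$$

**Corollary 3.1.** *Assume* (C1)–(C3), *with $q>1$ and $F(T)\ne\emptyset$. Let $\hat x_n$ be the output of Algorithm 3.1 for parameters $\varepsilon_n\to0$ and $\eta_n\to0$. Then $\hat x_n$ converges strongly to $Qu\in F(T)$. Under* (C4), *the point $\hat x_n$ costs at most $c\,\eta_n^{-2/\nu}N_q(\varepsilon_n)$ evaluations, and $\eta_n$ may tend to zero arbitrarily slowly.*

*Proof.* Combine Theorems 3.1 and 3.2 with Lemma 2.2. $\square$

We turn to the lower bound. A *method with $N$ evaluations* on $C$ chooses points $x^1,\dots,x^N\in C$ and an output $\hat x\in C$. Each choice is an arbitrary measurable function of a random seed and of the values $Tx^i$ already received. The method may depend on $E$, $C$, $u$ and all the parameters of the class. Computations other than evaluations of $T$ are free.

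**Theorem 3.3.** *Let $p\in[1,2]$ and let $\ell_p$ be finitely representable in $E$. Let $\omega$ be any modulus, $D>0$ and $N\ge1$. Suppose that $\mu\in(0,1]$ satisfies*
$$96\mu D\le\Phi_p(N).\tag{3.12}$$
*Then there is a compact convex set $C\subset E$ containing $u=0$ with the following property. For every method with $N$ evaluations, there is a $(\mu/2)$-strongly pseudocontractive mapping $T:C\to C$ with modulus $\omega$, whose fixed point satisfies $\|x^*\|\le D$, such that with probability at least $3/4$*
$$\|\hat x-T\hat x\|\ge\frac{\mu D}2\qquad\text{and}\qquad\|\hat x-x^*\|\ge\frac D{48}.$$

*Proof.* Put
$$m=2N,\quad h=\tfrac12Dm^{-1/p},\quad\zeta=\frac h{2m+2},\quad K=4m\mu,\quad s=\frac1{1+K},\quad d=m+32m^2(m+1).$$
Since $\omega(t)/t$ is nonincreasing, $\Phi_p(m)\ge\Phi_p(N)/2$ and $\omega(h)\ge\omega(2h)/2=mh\Phi_p(m)/D$. So (3.12) gives
$$K\le\frac{\omega(h)}{12h}.\tag{3.13}$$
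Choose $\gamma\in(1,3/2]$ with $\gamma(1-s\mu)\le1-s\mu/2$, and identify a subspace of $E$ with $\mathbb R^d$ as in (2.2). Let
$$C=\Big\{x\in\mathbb R^d:\ x\ge0,\quad\sum_jx_j\le4mh,\quad\sum_j(x_j-h)_+\le Kh\Big\}.$$

*The mappings.* Let $\pi:\{1,\dots,m\}\to\{1,\dots,d\}$ be injective, and let $e_1,\dots,e_d$ be the unit vectors. For $x\in C$ define
$$t_i=x_{\pi(i)}+i\zeta,\qquad\xi_0=h,\qquad\xi_i=\min\{\xi_{i-1},t_i\},\qquad V(x)=\sum_{i=1}^m(\xi_{i-1}-\xi_i)e_{\pi(i)},$$
and
$$T_\pi x=(1-\mu)(x\wedge h)+KV(x),\tag{3.14}$$
where $x\wedge h$ has coordinates $\min\{x_j,h\}$. We have $V(x)\ge0$ and $\|V(x)\|_1=h-\xi_m\le h$, so $T_\pi$ maps $C$ into $C$. Also,
$$V(x)_j>0\quad\text{implies}\quad x_j<h.\tag{3.15}$$

*Pseudocontractivity.* By convexity of $|\cdot|^p$, sorting a pair of numbers is nonexpansive in $\ell_p$:
$$|\max\{a,b\}-\max\{a',b'\}|^p+|\min\{a,b\}-\min\{a',b'\}|^p\le|a-a'|^p+|b-b'|^p.$$
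Coordinate $\pi(i)$ of $x+V(x)$ equals $\max\{t_i,\xi_{i-1}\}-i\zeta$. Apply the inequality to the pairs $(t_i,\xi_{i-1})$ belonging to two points of $C$, and sum over $i$. The terms involving the $\xi_i$ telescope, and $\xi_0$ is the same for both points. Hence $I+V$ is nonexpansive for $\|\cdot\|_p$.

Since $sK=1-s$,
$$(1-s)x+sT_\pi x=(1-s)(x+V(x))+s(1-\mu)(x\wedge h).$$
This mapping has Lipschitz constant $1-s\mu$ for $\|\cdot\|_p$, hence at most $1-s\mu/2$ for the norm of $E$. It equals $I-s(I-T_\pi)$, so $T_\pi$ is $(\mu/2)$-strongly pseudocontractive.

*The modulus.* Let $t=\|x-y\|$. Then $\|V(x)-V(y)\|_p\le2\min\{t,h\}$. By (3.13),
$$\|T_\pi x-T_\pi y\|\le\tfrac32t+3K\min\{t,h\}\le\tfrac34\omega(t)+\tfrac14\omega(t)=\omega(t).$$

*The fixed point.* By (3.14) and (3.15), all coordinates of the fixed point $x^*$ are less than $h$. Hence $x^*=4mV(x^*)$. In particular $x^*$ is supported on the range of $\pi$, and $\|x^*\|\le\gamma m^{1/p}h\le D$. Summing coordinates gives $4m(h-\xi_m)\le mh$, so $\xi_m\ge3h/4$ at $x^*$. Therefore
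$$x^*_{\pi(i)}\ge3h/4-m\zeta\ge h/4\qquad(1\le i\le m).\tag{3.16}$$

*The information in an evaluation.* Let $T_\pi^k:C\to C$ be defined by (3.14) with only the first $k$ terms of $V$. It depends only on $\pi(1),\dots,\pi(k)$. If $x_{\pi(k)}\le\zeta$, then $t_k\le(k+1)\zeta\le t_i$ for all $i>k$, and so $T_\pi x=T_\pi^kx$.

Fix the seed, choose $\pi$ uniformly at random, and run the method with its $k$-th evaluation answered by $T^k_\pi$. Then $x^k$ depends only on $\pi(1),\dots,\pi(k-1)$, and $\hat x$ depends only on $\pi(1),\dots,\pi(N)$. Consider the $m$ conditions
$$x^k_{\pi(k)}\le\zeta\quad(1\le k\le N),\qquad\hat x_{\pi(i)}\le\zeta\quad(N<i\le m).\tag{3.17}$$
A point of $C$ has at most $4mh/\zeta=8m(m+1)$ coordinates exceeding $\zeta$. So each condition fails with probability at most $8m(m+1)/(d-m)=1/(4m)$. When all of them hold, this run coincides with the true run on $T_\pi$. Averaging over the seed, we find one $\pi$ for which the true run satisfies (3.17) with probability at least $3/4$. Take $T=T_\pi$.

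*The error.* Assume (3.17). At $\hat x$ we have $\xi_m\le(m+1)\zeta=h/2$, so $\|V(\hat x)\|_1\ge h/2$. Let $Z$ be the support of $V(\hat x)$. It has at most $m$ elements, and by (3.15)
$$\sum_{j\in Z}(T\hat x-\hat x)_j=\sum_{j\in Z}\big(KV(\hat x)_j-\mu\hat x_j\big)\ge\frac{Kh}2-\mu mh=\mu mh.$$
Hölder's inequality gives $\|T\hat x-\hat x\|\ge\mu m^{1/p}h=\mu D/2$. Finally, $\zeta\le h/6$, so (3.16) and (3.17) give
$$\|\hat x-x^*\|\ge(m/2)^{1/p}\,h/12\ge D/48.\qquad\square$$

Fix $E$, $\omega$ and $D$. Let $\mathcal N_E(\varepsilon)$ be the least positive integer $N$ with the following property: for every $C$ and $u$, some method with $N$ evaluations achieves $\|\hat x-T\hat x\|\le\varepsilon$ with probability at least $1/2$, for every $T$ satisfying (C2) and (C3).

**Corollary 3.2.** *Let $E$ be $(q,\kappa)$-smooth, let $\ell_q$ be finitely representable in $E$, and assume* (C4). *For $0<\varepsilon<D/2$,*
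$$c^{-1}N_q(\varepsilon)\le\mathcal N_E(\varepsilon)\le c\,N_q(\varepsilon)\,\mathcal L_q\big(N_q(\varepsilon)\big).$$
*In particular, if $q>1$, then Algorithm 3.1 with $\eta=1$ is optimal up to a constant factor.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound, apply Theorem 3.3 with $p=q$, $N=\mathcal N_E(\varepsilon)$ and $\mu=\min\{1,\Phi_q(N)/(96D)\}$. It gives $\mu D/2\le\varepsilon$. Thus $\mu<1$ and $\Phi_q(N)\le192\varepsilon$. By (C4), $\Phi_q(tN)\le Mt^{-\nu}\Phi_q(N)\le\varepsilon$ for $t=\lceil(192M)^{1/\nu}\rceil$. Hence $N_q(\varepsilon)\le tN$. $\square$

## 4. Applications

### 4.1. Hölder mappings in classical spaces

For $\omega(t)=\max\{Lt^\nu,2t\}$, a direct calculation gives
$$N_q(\varepsilon)=\Big\lceil\max\Big\{\big(LD^\nu/\varepsilon\big)^{\frac q{q-1+\nu}},\ 2D/\varepsilon\Big\}\Big\rceil.\tag{4.1}$$

**Corollary 4.1.** *Fix $L,D>0$ and $\nu\in(0,1]$, and let $E$ be infinite-dimensional. For $\nu$-Hölder pseudocontractions, as $\varepsilon\to0$:*

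(i) *if $E=L^p$ with $1<p\le2$, then $\mathcal N_E(\varepsilon)$ has exact order $\varepsilon^{-p/(p-1+\nu)}$;*

(ii) *if $E$ is $2$-uniformly smooth, for example $E=L^p$ with $2\le p<\infty$, then $\mathcal N_E(\varepsilon)$ has exact order $\varepsilon^{-2/(1+\nu)}$;*

(iii) *for every $E$, $\mathcal N_E(\varepsilon)=O(\varepsilon^{-1/\nu}\log\log(1/\varepsilon))$;*

(iv) *if $E$ is $L^1$, $L^\infty$, $c_0$ or $C[0,1]$, then $\mathcal N_E(\varepsilon)$ is at least of order $\varepsilon^{-1/\nu}$.*

*Proof.* An infinite-dimensional $L^p$ contains every $\ell_p^d$ isometrically. In (ii), $\ell_2$ is finitely representable by Dvoretzky's theorem. The spaces $L^\infty$, $c_0$ and $C[0,1]$ contain every $\ell_\infty^n$, and hence every $\ell_1^d$, isometrically. Now apply Theorem 3.2, Corollary 3.2 and (4.1). $\square$

### 4.2. Strongly pseudocontractive mappings

For these mappings the same results determine the cost of approximating the fixed point itself.

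**Corollary 4.2.** *Let $E$ be $q$-uniformly smooth, $1<q\le2$, with $\ell_q$ finitely representable in $E$. Fix $L,D>0$, $\nu\in(0,1)$ and $\mu\in(0,1/2]$. Consider the $\nu$-Hölder, $\mu$-strongly pseudocontractive self-mappings with $\|u-x^*\|\le D$. The worst-case number of evaluations needed to achieve $\|\hat x-x^*\|\le\delta$ with probability at least $1/2$ has exact order*
$$\delta^{-\frac{q(1-\nu)}{q-1+\nu}}\qquad(\delta\to0).$$

*Proof.* We have $\mu\|x-x^*\|\le\|Ax\|$. So a run of Algorithm 3.1 with radius $D_i=2^{-i}D$, tolerance $\mu D_i/2$ and $\eta=1$ halves the bound on the distance to $x^*$. Restart from the last output as long as $D_i>\delta$. By (4.1), the costs are dominated by a geometric series whose sum has the stated order.

For the converse, use Theorem 3.3 with $p=q$, with $50\delta$ in place of $D$, and with $2\mu$ in place of $\mu$. Condition (3.12) holds for all $N$ up to a constant multiple of the stated order. The resulting error is at least $50\delta/48>\delta$. $\square$

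### 4.3. Split equality fixed point problems

Let $E_1,E_2$ be strictly convex $(q,\kappa)$-smooth spaces with $q>1$. Let $T_i$ be a pseudocontractive self-mapping, with modulus $\omega$, of a closed convex set $C_i\subset E_i$. Give $E=E_1\times E_2$ the norm $(\|x\|^q+\|y\|^q)^{1/q}$, put $C=C_1\times C_2$, and let $\Omega$ be the solution set of (1.2). We assume that we can evaluate a nonexpansive mapping $W:C\to C$ with
$$F(W)=\{(x,y)\in C:B_1x=B_2y\}.\tag{4.2}$$

In the Hilbert space setting of [2], such a mapping exists whenever $\Omega\ne\emptyset$. With $B(x,y)=B_1x-B_2y$, take $W=P_C(I-\alpha B^*B)$, where $P_C$ is the metric projection, $\alpha>0$ and $\alpha\|B\|^2\le1$. In Banach spaces, (4.2) is a real restriction. It holds for common fixed point problems, where $C_1=C_2$ and $B_1=B_2=I$, with $W(x,y)=(y,x)$.

**Corollary 4.3.** *In this setting, let $u\in C$ and suppose that $\Omega$ has a point within distance $D$ of $u$. Apply Algorithm 3.1 to*
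$$T=\tfrac12(\widetilde T+W),\qquad\widetilde T(x,y)=(T_1x,T_2y),$$
*with $\varepsilon_n\to0$ and $\eta_n\to0$. The outputs converge strongly to a point of $\Omega$, which is $P_\Omega u$ in Hilbert spaces. Under* (C4), *the bound of Theorem 3.2 holds for the residual of $T$, with $2\omega$ in place of $\omega$.*

*Proof.* The space $E$ is strictly convex and $(q,\kappa)$-smooth, and $J_q$ acts coordinatewise. So $T$ is pseudocontractive with modulus $2\omega$. Clearly $\Omega\subset F(T)$.

Conversely, let $z\in F(T)$ and $z^*\in\Omega$, with $z\ne z^*$, and put $f=J_q(z-z^*)$. The numbers $\langle z-\widetilde Tz,f\rangle$ and $\langle z-Wz,f\rangle$ are nonnegative and have sum zero. Hence
$$\langle Wz-z^*,f\rangle=\|z-z^*\|^q,\qquad\|Wz-z^*\|\le\|z-z^*\|.$$
Strict convexity gives $Wz=z$, and then $\widetilde Tz=z$. Thus $F(T)=\Omega$, and Corollary 3.1 applies. $\square$

## 5. An example

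The following mappings are infinite-dimensional versions of the scalar root mappings in [2, Example 5.1].

**Example 5.1.** Let $C=E=L^p[0,1]$ with $1<p<\infty$, and let $0<\nu<1$. Take any nonexpansive $W:E\to E$ with $W0=0$, and define
$$Tx=Wx-|x|^\nu\operatorname{sgn}x.$$
The function $J_q(x-y)$ has the same sign as $x-y$, and $t\mapsto|t|^\nu\operatorname{sgn}t$ is increasing. Hence $T$ is pseudocontractive. Jensen's inequality gives
$$\|Tx-Ty\|\le\|x-y\|+2\|x-y\|^\nu,$$
so $T$ is $\nu$-Hölder with $L=4$. For the constant function $x=t>0$ we have $\|Tx-T0\|\ge t^\nu-t$, so $T$ is not Lipschitz. Since $T0=0$, conditions (C1)–(C4) hold for any positive $D\ge\|u\|$.

Table 1 lists the exponents from Corollary 4.1. Its first three rows give upper bounds for this example and exact worst-case orders for the whole class.

**Table 1.** Exponent of $1/\varepsilon$ in the optimal number of evaluations.

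| Space | $\nu=1$ | $\nu=1/2$ | $\nu=1/3$ |
|---|---|---|---|
| $L^p$, $2\le p<\infty$ | $1$ | $4/3$ | $3/2$ |
| $L^{3/2}$ | $1$ | $3/2$ | $9/5$ |
| $L^{4/3}$ | $1$ | $8/5$ | $2$ |
| $L^1$, $L^\infty$ (up to $\log\log$) | $1$ | $2$ | $3$ |

**Remark 5.1.** For Lipschitz pseudocontractions the exponent is $1$ in every infinite-dimensional space. The geometry of the space affects the exponent only when the Lipschitz condition is dropped.

## 6. Conclusions

We have determined, up to a constant factor, the worst-case number of evaluations needed to approximate fixed points of Hölder pseudocontractive self-mappings in infinite-dimensional $L^p$, $1<p<\infty$. The result extends to all moduli satisfying (C4), and to all $q$-uniformly smooth spaces, $q>1$, in which $\ell_q$ is finitely representable. One deterministic method attains these orders without projections and without knowledge of the modulus. Neither inertia nor randomization can improve them.

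Two questions remain open here. For $q=1$, we do not know whether the double logarithm is necessary. Our bounds also leave a gap in spaces whose norm is less smooth than their $\ell_p$ subspaces require, such as nonsmooth renormings of Hilbert space.
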